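# Incremental SVD for Non-Fickian Flows in Porous Media: A Sharp Error Estimate and A Priori Rank Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang and Zuo reduce the storage of a Crank–Nicolson finite element method for linear parabolic equations with memory by keeping the history as an incremental SVD. Their error bound requires a small kernel and grows with the number of singular value truncations. Their storage bound assumes low rank. We prove that, in exact arithmetic and on a fixed time interval, compression with tolerance $\mathtt{tol}$ changes the discrete solution by at most $Ch^{d/2}\mathtt{tol}$ in $L^2$, and that this order is attained. The bound holds for every $H^1$ kernel, on convex domains in dimension $d=2,3$, with Lipschitz coefficients, shape-regular meshes and sufficiently small quasi-uniform time steps. For $H^2$ kernels and smooth data, the total error is $O(h^{k+1}+\Delta t^2+h^{d/2}\mathtt{tol})$.

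We also bound the stored rank, for $N$ uniform steps, quasi-uniform meshes and a source term close to an $s$-dimensional space. With $\ell$ a logarithm of $N$ and of the relative accuracy, the rank is $O((s+1)\ell^4)$ if the singular value tolerance is a fixed fraction, less than one, of the projection tolerance. It is $O((s+N^{1/3})\ell^4)$ if the two tolerances are equal.

## 1 Introduction

A standard model of non-Fickian flow in a porous medium [8] asks for $u=u(x,t)$ such that

$$
\begin{aligned}
u_t+\mathcal Au+\int_0^tK(t-\tau)\mathcal Bu(\tau)\,d\tau&=f&&\text{in }\Omega\times(0,T],\\
u&=0&&\text{on }\partial\Omega\times(0,T],\\
u(\cdot,0)&=u_0&&\text{in }\Omega.
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polygon or polyhedron, and

$$
\mathcal A=-\sum_{i,j}\partial_i(a_{ij}\partial_j)+a,\qquad
\mathcal B=-\sum_{i,j}\partial_i(b_{ij}\partial_j)+\sum_ib_i\partial_i+b.
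$$

The matrix $(a_{ij})$ is symmetric and uniformly positive definite, and $a\ge0$. No symmetry or sign is required of $\mathcal B$.

Finite element methods for (1.1) are well understood on bounded time intervals, with no restriction on the size of the kernel [14, 17, 18]. Their main cost is the memory term: with $m$ unknowns and $N$ steps, direct evaluation stores $O(mN)$ numbers. Fast algorithms such as [7, 15] avoid this by exploiting analyticity or similar structure of the kernel.

Chen, Zhang and Zuo [3] compress the solution instead, using Brand's incremental singular value decomposition (SVD) [2] in the form given by Zhang [19]. Let $c_0$ be the bound of $\mathcal B$ relative to $\mathcal A$. For nonnegative $K\in H^2(0,T)$ with $c_0\int_0^TK<1$, their main theorem states that

$$
\|u(T)-\widehat u_h^N\|\le C(h^{k+1}+\Delta t^2)+(T_{sv}+1)\sqrt{T(1+\gamma^{-1})\sigma(A)}\;\mathtt{tol}.\tag{1.2}
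$$

Here $T_{sv}\le N$ counts the singular value truncations, $\sigma(A)$ is the spectral radius of the stiffness matrix, and $\gamma\to0$ as $c_0\int_0^TK\to1$. The storage is $O((m+N)r)$, where the rank $r$ is assumed to be small.

The later extension to Oldroyd fluids [4] keeps both the smallness condition for nonsingular kernels and the low-rank assumption. The corresponding bound for subdiffusion [12] contains the term $N\,\mathtt{tol}$. For the incremental SVD alone, Zhang [19] has improved the operator norm error of Fareed and Singler [9] from $N\,\mathtt{tol}$ to $\sqrt N\,\mathtt{tol}$, and Staykov [16] has obtained exact error formulas for runs of appended columns. In these last three works the stored data do not influence the incoming data, as they do here.

We prove two theorems for the method of [3], in exact arithmetic, with Lipschitz coefficients and time steps below a threshold independent of $h$.

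* **Error.** Theorem 1 removes the smallness and sign conditions on $K$ and replaces the last term of (1.2) by $Ch^{d/2}\mathtt{tol}$, where $C$ depends on $T$ and $K$. On quasi-uniform meshes $\sigma(A)\simeq h^{d-2}$, so the term is reduced by a factor of order $h/(T_{sv}+1)$. Proposition 1 shows that the new order is sharp.
* **Rank.** Theorem 2 replaces the low-rank assumption by an a priori bound, for uniform time steps, quasi-uniform meshes and a source term close to a low-dimensional space. The bound is polylogarithmic if the singular value tolerance is a fixed fraction, less than one, of the projection tolerance. For the equal tolerances of [3] it has an additional term of order $N^{1/3}$, up to logarithms.

Both theorems rest on one estimate. Although the stored history may be rewritten at every step, the resulting defect in the memory term has total variation $O(\mathtt{tol})$ in time.

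Several tools are borrowed. The duality estimate in Lemma 2 is of the kind used by Thomée and Zhang [17]. Lemma 6 combines generating functions, as in Lubich [13], with Taylor expansion of a holomorphic solution map, as in Cohen and DeVore [5]. Henríquez and Hesthaven [11] use the Laplace transform to reduce parabolic problems without memory. Lemma 8 is a determinant argument in the tradition of [1, 6].

Sections 2–4 describe the finite element method, the incremental SVD and their combination. Section 5 contains the error estimate, and Section 6 the rank estimate.

## 2 The finite element method for the integro-differential equation

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Omega)$. Let $\mathscr A$ and $\mathscr B$ be the bilinear forms of $\mathcal A$ and $\mathcal B$ on $H_0^1(\Omega)$, and put $\|v\|_a^2=\mathscr A(v,v)$. There are $c_0,\lambda_1>0$ with

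$$
|\mathscr B(v,w)|\le c_0\|v\|_a\|w\|_a,\qquad \lambda_1\|v\|^2\le\|v\|_a^2.\tag{2.1}
$$

Let $V_h\subset H_0^1(\Omega)$ be the Lagrange finite element space of degree $k\ge1$ on a shape-regular simplicial mesh with largest diameter $h$. We identify $v\in V_h$ with its vector of nodal values in $\mathbb R^m$, and write $|v|$ for the Euclidean norm. On $H_0^1(\Omega)$ we use the norm

$$
\|v\|_h=(\|v\|^2+h^2\|v\|_a^2)^{1/2}.
$$

Scaling on each element, together with $d\ge2$, gives for $v\in V_h$

$$
\|v\|_h\le Ch^{d/2}|v|,\qquad\text{and on quasi-uniform meshes}\quad h^{d/2}|v|\le C\|v\|.\tag{2.2}
$$

The operators $A_h,B_h$ on $V_h$ are defined by $(A_hv,w)=\mathscr A(v,w)$ and $(B_hv,w)=\mathscr B(v,w)$. We write $P_h$ for the $L^2$ projection and $R_h$ for the Ritz projection of $\mathscr A$.

Let $0=t_0<\dots<t_N=T$, $\Delta t_n=t_n-t_{n-1}$ and $\Delta t=\max_n\Delta t_n$. For any sequence put

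$$
\partial y^n=\frac{y^n-y^{n-1}}{\Delta t_n},\qquad \bar y^n=\frac{y^n+y^{n-1}}2.
$$

In particular, $\bar t_n$ is the midpoint of $I_n=(t_{n-1},t_n)$, and $\bar f^n$ is the average of $f(t_{n-1})$ and $f(t_n)$. The quadrature weights of [3] are

$$
\omega_{nj}=\Delta t_jK(\bar t_n-\bar t_j)\ \ (j<n),\qquad \omega_{nn}=\tfrac12\Delta t_nK(0),\qquad \omega_{nj}=0\ \ (j>n).
$$

Given $u_h^0\in V_h$, the uncompressed scheme is

$$
(\partial u_h^n,v)+\mathscr A(\bar u_h^n,v)+\sum_{j=1}^n\omega_{nj}\mathscr B(\bar u_h^j,v)=(\bar f^n,v)\qquad\forall v\in V_h.\tag{2.3}
$$

For $K\in H^1(0,T)$, set $K_1=|K(0)|+\|K'\|_{L^1(0,T)}$. Then $|K|\le K_1$, and

$$
\sum_{n=1}^N|\omega_{nj}-\omega_{n-1,j}|\le K_1\Delta t_j\qquad(1\le j\le N).\tag{2.4}
$$

## 3 The incremental SVD method

We describe the method of [3, 19] through the matrix $\widetilde U_n\in\mathbb R^{m\times(n+1)}$ that its factors represent. Buffering and reorthogonalization do not affect this matrix in exact arithmetic.

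Fix $\mathtt{tol}>0$ and $\theta\in[0,1]$. The projection tolerance is $\mathtt{tol}$, and the singular value tolerance is $\theta\,\mathtt{tol}$. The choice in [3] is $\theta=1$.

Start from the empty matrix $\widetilde U_{-1}$. When the column $\widehat u^n$ arrives, let $P$ be the Euclidean projection onto the range of $\widetilde U_{n-1}$, and let $p_n=|(I-P)\widehat u^n|$. If $p_n\ge\mathtt{tol}$, let $(\mu_n,q_n,r_n)$ be the smallest positive singular value of $Y_n=[\widetilde U_{n-1}\mid\widehat u^n]$, with its left and right singular vectors. There are three types of step.

* **(P) $p$-truncation.** If $p_n<\mathtt{tol}$, set $\widetilde U_n=[\widetilde U_{n-1}\mid P\widehat u^n]$.
* **(E) Enlargement.** If $p_n\ge\mathtt{tol}$ and $\mu_n\ge\theta\,\mathtt{tol}$, set $\widetilde U_n=Y_n$.
* **(S) Singular value truncation.** If $p_n\ge\mathtt{tol}$ and $\mu_n<\theta\,\mathtt{tol}$, set $\widetilde U_n=Y_n-\mu_nq_nr_n^\top$.

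The rank increases by one in an (E) step and is otherwise unchanged. Hence the largest stored rank $r=\operatorname{rank}\widetilde U_N$ equals the number of (E) steps. The number of (S) steps is $T_{sv}$.

**Remark 1.** In [3] the first column is assumed nonzero and is stored exactly. This agrees with our rule when $|\widehat u^0|\ge\mathtt{tol}$. Lemma 1 and Theorem 1 hold with either initialization. Theorem 2 uses the rule above.

We pad all matrices with zeros to $N+1$ columns, indexed from $0$, and pad $r_n$ accordingly. Let $\mathbf e_0,\dots,\mathbf e_N$ be the unit vectors of $\mathbb R^{N+1}$, and put $E_n=[\widehat u^0\mid\dots\mid\widehat u^n]-\widetilde U_n$. The next lemma records an orthogonality property closely related to the error formulas of [16, 19].

**Lemma 1.** *We have $E_n=\sum_{i\le n}\alpha_i\beta_i^\top$, where $|\alpha_i|\le\mathtt{tol}$, $|\beta_i|\le1$, and $\beta_i$ is supported in $\{0,\dots,i\}$. Moreover,*

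$$
\sum_{i=0}^N|\beta_i\cdot x|\le\sqrt{2(N+1)}\,|x|\qquad\forall x\in\mathbb R^{N+1}.\tag{3.1}
$$

*Proof.* Take $(\alpha_i,\beta_i)=((I-P)\widehat u^i,\mathbf e_i)$ in a (P) step, $(0,0)$ in an (E) step, and $(\mu_iq_i,r_i)$ in an (S) step. Then $E_i-E_{i-1}=\alpha_i\beta_i^\top$.

We show by induction that the vectors $r_i$ from the (S) steps $i\le n$ are orthonormal and lie in the kernel of $\widetilde U_n$. Appending column $n$ preserves the kernel property, because $(r_i)_n=0$ for $i<n$. In an (S) step, $r_n=Y_n^\top q_n/\mu_n$ is orthogonal to the kernel of $Y_n$, and hence to the earlier $r_i$. The matrix $\widetilde U_n=Y_n(I-r_nr_n^\top)$ then annihilates all of them.

The nonzero $\beta_i$ therefore form two orthonormal families, so $\sum_i|\beta_i\cdot x|^2\le2|x|^2$. The Cauchy–Schwarz inequality gives (3.1). ∎

## 4 Incremental SVD method for the integro-differential equation

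Let $\widetilde u_h^{n,j}$ be column $j$ of $\widetilde U_n$ when the incoming columns are $\widehat u_h^0,\dots,\widehat u_h^n$. The scheme of [3] starts from $\widehat u_h^0=u_h^0$ and determines $\widehat u_h^n\in V_h$ from

$$
\begin{aligned}
&(\partial\widehat u_h^n,v)+\mathscr A(\bar{\widehat u}_h^n,v)+\omega_{nn}\mathscr B(\bar{\widehat u}_h^n,v)\\
&\qquad+\sum_{j=1}^{n-1}\omega_{nj}\mathscr B\Big(\frac{\widetilde u_h^{n-1,j}+\widetilde u_h^{n-1,j-1}}2,v\Big)=(\bar f^n,v)\qquad\forall v\in V_h.
\end{aligned}\tag{4.1}
$$

The new column is then compressed, and the process continues.

All our estimates concern the general recursion

$$
(\partial y^n,v)+\mathscr A(\bar y^n,v)+\sum_{j=1}^n\omega_{nj}\mathscr B(\bar y^j,v)=(F^n,v)+\mathscr B(g^n,v)\qquad\forall v\in V_h,\tag{4.2}
$$

where $y^n\in V_h$, $F^n\in L^2(\Omega)$, $g^n\in H_0^1(\Omega)$ and $g^0=0$.

Subtracting (2.3) from (4.1) shows that $\widehat e^n=\widehat u_h^n-u_h^n$ solves (4.2) with $y^0=0$, $F^n=0$ and $g^n$ equal to the *memory defect*

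$$
\widehat g^n=\sum_{j=1}^{n-1}\omega_{nj}E_{n-1}\bar{\mathbf e}_j,\qquad \bar{\mathbf e}_j=\tfrac12(\mathbf e_j+\mathbf e_{j-1}).\tag{4.3}
$$

## 5 Error estimate

### 5.1 Assumptions and main result

**Assumption 1.** The coefficients $a_{ij},b_{ij},b_i$ are Lipschitz, $a$ and $b$ are bounded, and $K\in H^1(0,T)$. The time steps satisfy

$$
\Delta t\le C_1\min_n\Delta t_n,\qquad 8c_1K_1\Delta t\le1,
$$

where $c_1\ge c_0$ is the mesh-independent constant of Lemma 2 below.

Since $c_0|\omega_{nn}|\le1/16$, each step of (2.3), (4.1) and (4.2) is uniquely solvable.

The constant $C$ depends only on $\Omega$, $T$, $k$, the coefficients, $\|K\|_{H^1}$, $C_1$ and the regularity constants of the mesh. It does not depend on $h$, $N$, $\mathtt{tol}$, $\theta$, $u_h^0$ or $f$. The constant $C_u$ may also depend on $u$, $f$ and $\|K\|_{H^2}$.

**Theorem 1.** *Let Assumption 1 hold, and let $\mathtt{tol}>0$ and $\theta\in[0,1]$.*

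*(a) For every $u_h^0\in V_h$ and $f\in C([0,T];L^2(\Omega))$,*

$$
\max_{0\le n\le N}\big(\|\widehat u_h^n-u_h^n\|+h\|\widehat u_h^n-u_h^n\|_a\big)\le Ch^{d/2}\,\mathtt{tol}.\tag{5.1}
$$

*(b) Suppose also that $K\in H^2(0,T)$, $u\in H^2(0,T;H^{k+1}(\Omega))$, $f\in H^2(0,T;L^2(\Omega))$ and $\|u_0-u_h^0\|\le Ch^{k+1}\|u_0\|_{k+1}$. Then*

$$
\max_{0\le n\le N}\|u(t_n)-\widehat u_h^n\|\le C_u(h^{k+1}+\Delta t^2)+Ch^{d/2}\,\mathtt{tol}.\tag{5.2}
$$

**Remark 2.** The regularity of $f$ in (b) is also used in the proof of (1.2). The step restriction is not stated in [3]; without a smallness condition, some restriction is needed for solvability. Our constants may grow exponentially with $T$, as solutions of (1.1) can for general kernels. Since $\|v\|_h\le C\sqrt{\sigma(A)}\,|v|$ on $V_h$, the proof also gives (5.1) and (5.2) with $\sqrt{\sigma(A)}$ in place of $h^{d/2}$.

### 5.2 Proof of Theorem 1

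We first prove that (4.2) is stable with respect to the total variation

$$
\operatorname{Var}(g)=\sum_{n=1}^N\|g^n-g^{n-1}\|_h.
$$

We then apply this to the discretization error and to the memory defect.

Define $L_h:H_0^1(\Omega)\to V_h$ by $\mathscr A(L_hv,\chi)=\mathscr B(v,\chi)$ for all $\chi\in V_h$.

**Lemma 2.** *There is $c_1\ge c_0$, independent of $h$ and $K$, such that $\|L_hv\|_h\le c_1\|v\|_h$ for all $v\in H_0^1(\Omega)$.*

*Proof.* By (2.1), $\|L_hv\|_a\le c_0\|v\|_a$. Given $\psi\in L^2(\Omega)$, let $\phi\in H_0^1(\Omega)$ solve $\mathcal A\phi=\psi$. On a convex domain with Lipschitz leading coefficients, $\|\phi\|_2\le C\|\psi\|$ [10, Chapter 3]. Integration by parts gives $|\mathscr B(v,\phi)|\le C\|v\|\,\|\phi\|_2$. Hence

$$
(L_hv,\psi)=\mathscr A(L_hv,R_h\phi)=\mathscr B(v,R_h\phi-\phi)+\mathscr B(v,\phi)\le C(h\|v\|_a+\|v\|)\|\psi\|.\qquad∎
$$

Put $S_n=(I+\frac12\Delta t_nA_h)^{-1}(I-\frac12\Delta t_nA_h)$. Expansion in eigenfunctions of $A_h$ shows that $S_n$ is a contraction in both $\|\cdot\|$ and $\|\cdot\|_h$.

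**Lemma 3.** *Let Assumption 1 hold, let $y^n$ solve (4.2), and put $D_0=\|y^0\|+(\sum_n\Delta t_n\|F^n\|^2)^{1/2}$. Then*

$$
\max_n\|y^n\|\le C\big(D_0+\operatorname{Var}(g)\big).\tag{5.3}
$$

*If $D_0=0$, there are $G^n\in V_h$ with $G^0=0$ such that*

$$
y^n-G^n=S_n(y^{n-1}-G^n),\qquad \max_n\|y^n\|_h+\operatorname{Var}(G)\le C\operatorname{Var}(g).\tag{5.4}
$$

*Proof.* Write $y=y_1+y_2$, where $\partial y_1^n+A_h\bar y_1^n=P_hF^n$ and $y_1^0=y^0$. Testing with $2\Delta t_n\bar y_1^n$ gives

$$
\|y_1^n\|^2-\|y_1^{n-1}\|^2+\Delta t_n\|\bar y_1^n\|_a^2\le\lambda_1^{-1}\Delta t_n\|F^n\|^2.
$$

Summing and using the Cauchy–Schwarz inequality, we obtain

$$
\max_n\|y_1^n\|+\sum_n\Delta t_n\|\bar y_1^n\|_h\le CD_0.\tag{5.5}
$$

Set $G^n=L_h(g^n-\sum_j\omega_{nj}\bar y^j)$. Then $y_2^0=G^0=0$ and $\partial y_2^n+A_h(\bar y_2^n-G^n)=0$. Equivalently,

$$
y_2^n-G^n=S_n(y_2^{n-1}-G^n).
$$

It follows that $\|y_2^n-G^n\|_h\le\|y_2^{n-1}-G^{n-1}\|_h+\|G^n-G^{n-1}\|_h$. By Lemma 2 and (2.4),

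$$
\tfrac12\|y_2^n\|_h\le\sum_{i\le n}\|G^i-G^{i-1}\|_h\le c_1\operatorname{Var}(g)+c_1K_1\sum_{j\le n}\Delta t_j\|\bar y^j\|_h.\tag{5.6}
$$

With (5.5), the numbers $M_n=\max_{j\le n}\|y_2^j\|_h$ therefore satisfy

$$
M_n\le C\big(D_0+\operatorname{Var}(g)\big)+2c_1K_1\sum_{j\le n}\Delta t_jM_j.
$$

Since $2c_1K_1\Delta t\le1/4$, the discrete Gronwall inequality gives $M_N\le C(D_0+\operatorname{Var}(g))$. This proves (5.3). If $D_0=0$, then $y=y_2$, and (5.6) also bounds $\operatorname{Var}(G)$. ∎

The next estimate is of classical type [14, 18]. We include a proof for the present quadrature rule.

**Lemma 4.** *Under the hypotheses of Theorem 1(b), $\max_n\|u(t_n)-u_h^n\|\le C_u(h^{k+1}+\Delta t^2)$.*

*Proof.* Put $\phi=\mathcal Bu$ and $\Phi=K*\phi$, the convolution on $(0,t)$. Both $\mathcal Au$ and $\phi$ lie in $H^2(0,T;L^2)$, and

$$
\Phi''=K(0)\phi'+K'(0)\phi+K''*\phi.
$$

Thus $\Phi$ and $u_t=f-\mathcal Au-\Phi$ also lie in $H^2(0,T;L^2)$.

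Average (1.1) at $t_{n-1}$ and $t_n$. This shows that $u^n=u(t_n)$ satisfies (2.3) with $\bar f^n$ replaced by $\bar f^n+\eta^n$, where

$$
\eta^n=\big[\partial u^n-\overline{u_t}^{\,n}\big]+\big[\Phi(\bar t_n)-\bar\Phi^n\big]+\Big[\sum_j\omega_{nj}\bar\phi^j-\Phi(\bar t_n)\Big].
$$

For $\chi\in H^2(I_n;L^2)$, the quantities $\bar\chi^n$, $\chi(\bar t_n)$ and $\Delta t_n^{-1}\int_{I_n}\chi$ differ by at most $C\Delta t_n\int_{I_n}\|\chi''\|$. Taking $\chi=u_t$ and $\chi=\Phi$ shows that the first two brackets contribute at most $C_u\Delta t^4$ to $\sum_n\Delta t_n\|\eta^n\|^2$.

In the third bracket, replacing each $\bar\phi^j$ by $\phi(\bar t_j)$ costs $C_u\Delta t^2$. What remains is a quadrature error for the function $\tau\mapsto K(\bar t_n-\tau)\phi(\tau)$, whose $H^2$ and $C^1$ norms are bounded uniformly in $n$. The rule is the composite midpoint rule on $(0,t_{n-1})$ and a one-point rule on $(t_{n-1},\bar t_n)$. Each has error at most $C_u\Delta t^2$. Hence $\sum_n\Delta t_n\|\eta^n\|^2\le C_u\Delta t^4$.

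Let $\rho=u-R_hu$, so that $\|\rho\|_h+\|\rho_t\|\le C_uh^{k+1}$ on $[0,T]$. The sequence $y^n=u_h^n-R_hu^n$ solves (4.2) with

$$
F^n=\partial\rho^n-\eta^n,\qquad g^n=\sum_j\omega_{nj}\bar\rho^j,\qquad \|y^0\|\le C_uh^{k+1}.
$$

By (2.4), $\operatorname{Var}(g)\le C_uh^{k+1}$. Now apply (5.3) and the triangle inequality. ∎

We turn to the key estimate.

**Lemma 5.** *If $K\in H^1(0,T)$ and $\Delta t\le C_1\min_n\Delta t_n$, the memory defect (4.3) satisfies*

$$
\sum_{n=1}^N|\widehat g^n-\widehat g^{n-1}|\le3\sqrt{C_1}\,T\big(|K(0)|+\sqrt T\,\|K'\|_{L^2(0,T)}\big)\,\mathtt{tol}.
$$

*Proof.* Extend $K$ by the constant $K(0)$ to negative arguments, and define

$$
x(t)=\sum_{j=1}^N\Delta t_jK(t-\bar t_j)\,\bar{\mathbf e}_j,\qquad 0\le t\le T.
$$

We have $|\sum_j\xi_j\bar{\mathbf e}_j|^2\le\sum_j\xi_j^2$ for all real $\xi_j$, and $\sum_j\Delta t_j^2\le T\Delta t$. Therefore

$$
|x(0)|\le\sqrt{T\Delta t}\,|K(0)|,\qquad \int_0^T|x'(t)|\,dt\le T\sqrt{\Delta t}\,\|K'\|_{L^2}.\tag{5.7}
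$$

The columns of $E_{n-1}$ with index at least $n$ vanish. Comparing with (4.3) gives

$$
\widehat g^n=E_{n-1}x(\bar t_n)-\omega_{nn}E_{n-1}\mathbf e_{n-1}.\tag{5.8}
$$

Both terms are taken to be zero for $n=0$.

By Lemma 1, $E_{n-1}\mathbf e_{n-1}=(\beta_{n-1})_{n-1}\alpha_{n-1}$ has norm at most $\mathtt{tol}$. The second term of (5.8) thus has variation at most $2\sum_n|\omega_{nn}|\,\mathtt{tol}=T|K(0)|\,\mathtt{tol}$.

The first term equals $\sum_i\kappa_i^n\alpha_i$, where $\kappa_i^n=\beta_i\cdot x(\bar t_n)$ for $n>i$ and $\kappa_i^n=0$ for $n\le i$. For $i<N$,

$$
\begin{aligned}
\sum_n|\kappa_i^n-\kappa_i^{n-1}|
&\le|\beta_i\cdot x(\bar t_{i+1})|+\int_{\bar t_{i+1}}^T|\beta_i\cdot x'(t)|\,dt\\
&\le|\beta_i\cdot x(0)|+\int_0^T|\beta_i\cdot x'(t)|\,dt.
\end{aligned}
$$

Sum over $i$, and apply (3.1) to $x(0)$ and to each $x'(t)$. By (5.7), the first term has variation at most

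$$
\sqrt{2(N+1)\Delta t}\,\big(\sqrt T\,|K(0)|+T\|K'\|_{L^2}\big)\,\mathtt{tol}.
$$

Since $(N+1)\Delta t\le2C_1T$ and $C_1\ge1$, the claim follows. ∎

Lemma 5 and (2.2) give

$$
\operatorname{Var}(\widehat g)\le Ch^{d/2}\,\mathtt{tol}.\tag{5.9}
$$

Applying (5.4) to $\widehat e^n$ proves (5.1). Adding Lemma 4 proves (5.2), which completes the proof of Theorem 1. ∎

### 5.3 Sharpness

The order in (5.1) cannot be improved uniformly over the data, even for the small kernels allowed in [3].

**Proposition 1.** *Let $\mathcal A=\mathcal B=-\Delta$ and $K\equiv\kappa>0$. Take quasi-uniform meshes with $m\ge2$, and $N\ge2$ uniform steps satisfying Assumption 1. There is $c>0$, independent of $h$, $N$, $\mathtt{tol}$ and $\theta$, such that for suitable $u_h^0$ and $f$ depending on these parameters,*

$$
\max_n\|\widehat u_h^n-u_h^n\|\ge c\,h^{d/2}\,\mathtt{tol}.
$$

*Proof.* Let $A_h\psi=\lambda\psi$ with $|\psi|=\mathtt{tol}/(2T)$. Choose $\varphi\in V_h$ orthogonal to $\psi$ in $\mathbb R^m$, with $|\varphi|\ge\mathtt{tol}$. Set

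$$
u_h^0=\varphi,\qquad f(t)=\psi+A_h\big[(1+\kappa t)\varphi+(1+\tfrac12\kappa\Delta t)\,t\psi\big].
$$

By induction and substitution in (4.1), $\widehat u_h^n=\varphi+t_n\psi$, every step $n\ge1$ is of type (P), and every stored column equals $\varphi$. Hence $\widehat g^n=\frac12\kappa t_{n-1}^2\psi$. It follows that $\widehat e^n=y^n\psi$ for scalars $y^n$ with $y^0=0$ and

$$
\partial y^n+\lambda\bar y^n+\lambda\sum_j\omega_{nj}\bar y^j=\tfrac12\lambda\kappa t_{n-1}^2.
$$

Multiply by $\Delta t$ and sum over $n$. Since $\sum_n\Delta t\,t_{n-1}^2\ge T^3/8$,

$$
(1+\lambda T+\lambda\kappa T^2)\max_n|y^n|\ge\lambda\kappa T^3/16.
$$

As $\lambda\ge\lambda_1$, this bounds $\max_n|y^n|$ below by a positive constant. Finally, $\|\psi\|\ge c\,h^{d/2}\mathtt{tol}$ by (2.2). ∎

## 6 Rank estimate

### 6.1 Assumptions and main result

Some condition on $f$ is necessary, because any sequence in $V_h$ solves (4.1) for a suitable source term. Put

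$$
\varepsilon=h^{d/2}\mathtt{tol},\qquad D=\|u_h^0\|+\max_n\|f(t_n)\|,\qquad \ell=\log\big(3N(1+D/\varepsilon)\big)\ge1.
$$

**Assumption 2.** The time steps are uniform and the spatial meshes are quasi-uniform. There is a subspace $\mathcal F\subset L^2(\Omega)$ of dimension $s\ge0$ with $\operatorname{dist}_{L^2}(f(t_n),\mathcal F)\le\varepsilon/N$ for $0\le n\le N$.

**Theorem 2.** *Under Assumptions 1 and 2, the largest stored rank $r$ and the number $T_{sv}$ of singular value truncations in (4.1) satisfy*

$$
r+(1-\theta)T_{sv}\le C\ell^4\Big(s+\min\big\{(1-\theta)^{-1/2},\,N^{1/3}\big\}\Big).\tag{6.1}
$$

*For $\theta=1$ the minimum is $N^{1/3}$.*

**Remark 3.** Assumption 2 allows any source of the form $f=\sum_{i=1}^s\chi_i(t)f_i(x)$, with continuous $\chi_i$ and $f_i\in L^2(\Omega)$. No regularity of $u_0$ is needed, and $K$ need not be analytic. With $\theta=1/2$, for example, the history then occupies $O((m+N)(s+1)\ell^4)$ numbers, and the error bounds of Theorem 1 are unchanged.

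### 6.2 Proof of Theorem 2

We first show that the uncompressed solution lies close to a small space. This is not enough: the compression error may exceed $\mathtt{tol}$ by a constant factor, and so could create new basis vectors. The second step shows that this error also lies close to a small space. The third step counts the updates.

**Lemma 6.** *Let Assumption 1 hold with uniform time steps. For every subspace $\mathcal G\subset V_h$ and $0<\nu\le1$, there is a subspace $V\subset V_h$ with*

$$
\dim V\le C\,(\dim\mathcal G)\log^3(2N/\nu)
$$

*such that every solution of (4.2) with $g=0$ and $y^0,F^1,\dots,F^N\in\mathcal G$ satisfies*

$$
\max_n\operatorname{dist}_{L^2}(y^n,V)\le\nu\big(\|y^0\|+\max_n\|F^n\|\big).
$$

*The same space works when $K$ is replaced by zero.*

*Proof.* We complexify $V_h$, which preserves (2.1), and consider

$$
\mathcal R(z,\mu)=(z+A_h+\mu B_h)^{-1}.
$$

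*Step 1: approximation of the resolvent.* Fix $z_0$ with $\operatorname{Re}z_0\ge0$, and put $Q(v)=|z_0|\|v\|^2+\|v\|_a^2$. Then $\big|z_0\|v\|^2+\|v\|_a^2\big|\ge Q(v)/\sqrt2$. On the bidisc

$$
|z-z_0|\le\tfrac14(|z_0|+\lambda_1),\qquad |\mu|\le\frac1{4c_0},
$$

each of $|z-z_0|\|v\|^2$ and $|\mu(B_hv,v)|$ is at most $Q(v)/4$. Hence

$$
\big|\big((z+A_h+\mu B_h)v,v\big)\big|\ge\Big(\frac1{\sqrt2}-\frac12\Big)Q(v)\ge\frac{\lambda_1}5\|v\|^2.
$$

So $\mathcal R$ is holomorphic there, with $L^2$ operator norm at most $5/\lambda_1$.

Take its Taylor polynomial at $(z_0,0)$ of degree less than $q$ in each variable. By Cauchy's estimates, the error on the bidisc with halved radii is at most $40\lambda_1^{-1}2^{-q}$.

*Step 2: generating functions.* On a uniform grid, $\omega_{nj}=\omega_{n-j}$. Define

$$
z(\zeta)=\frac2{\Delta t}\,\frac{1-\zeta}{1+\zeta},\qquad
\omega(\zeta)=\sum_{l=0}^{N-1}\omega_l\zeta^l,\qquad
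w(\zeta)=\sum_{n=1}^NF^n\zeta^n+\frac{2\zeta\,y^0}{\Delta t(1+\zeta)}.
$$

Let $\gamma_0=1+16c_0K_1$ and $\varrho=\exp(-\gamma_0\Delta t)$. Then $1-\varrho\ge1/(CN)$ and $\varrho^{-N}\le C$. For $|\zeta|\le\varrho$ we have

$$
\operatorname{Re}z(\zeta)>0,\qquad |z(\zeta)|\le CN^2,\qquad |\omega(\zeta)|\le K_1\Big(\frac{\Delta t}2+\frac1{\gamma_0}\Big)\le\frac1{8c_0}.\tag{6.2}
$$

Also, $w(\zeta)$ lies in the complexification of $\mathcal G$, and $\|w(\zeta)\|\le CN^2D_1$, where $D_1=\|y^0\|+\max_n\|F^n\|$.

By Step 1, the functions

$$
\bar Y(\zeta)=\mathcal R\big(z(\zeta),\omega(\zeta)\big)w(\zeta),\qquad Y(\zeta)=\frac{2\bar Y(\zeta)+y^0}{1+\zeta}
$$

are holomorphic near the disc $|\zeta|\le\varrho$. They satisfy $Y(0)=y^0$ and

$$
\bar Y=\frac{(1+\zeta)Y-y^0}2,\qquad \frac{(1-\zeta)Y-y^0}{\Delta t}+(A_h+\omega(\zeta)B_h)\bar Y=\sum_{n=1}^NF^n\zeta^n.
$$

Comparing powers of $\zeta$ shows that the Taylor coefficients of $Y$ up to order $N$ solve (4.2). By uniqueness,

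$$
y^n=\frac1{2\pi i}\oint_{|\zeta|=\varrho}Y(\zeta)\,\zeta^{-n-1}\,d\zeta,\qquad 0\le n\le N.\tag{6.3}
$$

*Step 3: the space $V$.* The half-disc $\{\operatorname{Re}z\ge0,\ |z|\le CN^2\}$ is covered by $O(\log 2N)$ discs $|z-z_0|\le\frac18(|z_0|+\lambda_1)$ with $\operatorname{Re}z_0\ge0$. Indeed, a bounded number of them covers the part $|z|\le\lambda_1$, and a bounded number covers each dyadic half-annulus.

For each centre, apply the $q^2$ Taylor coefficients from Step 1 to a basis of $\mathcal G$. Let $V$ be spanned by $\mathcal G$ and the real and imaginary parts of all the resulting vectors. Then

$$
\dim V\le Cq^2(\dim\mathcal G)\log 2N.
$$

By Step 1 and (6.2), $Y(\zeta)$ lies within $CN^32^{-q}D_1$ of $V+iV$. By (6.3), $y^n$ lies within $CN^32^{-q}D_1$ of $V$. An integer $q\le C\log(2N/\nu)$ makes this at most $\nu D_1$.

The kernel entered only through the bound $|K|\le K_1$, which proves the last assertion. ∎

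**Lemma 7.** *Let Assumptions 1 and 2 hold. For every $0<\delta\le1$ there is a subspace $V\subset V_h$ with $\dim V\le C\ell^3(s+\delta^{-1})$ such that, in the Euclidean norm and for all $n$,*

$$
\operatorname{dist}(\widehat u_h^n,V)\le C(\delta+N^{-1})\,\mathtt{tol},\qquad |\widehat u_h^n|\le C(1+D/\varepsilon)\,\mathtt{tol}.
$$

*Proof.* The second bound follows from (5.3), (5.1) and (2.2). For the first, we treat the two terms of $\widehat u_h^n=u_h^n+\widehat e^n$ separately.

Let $\Pi$ be the $L^2$ projection onto $\mathcal F$. By (5.3), replacing $f$ by $\Pi f$ changes $u_h^n$ by at most $C\varepsilon/N$. Apply Lemma 6 with

$$
\mathcal G=\operatorname{span}\{u_h^0\}+P_h\mathcal F,\qquad \nu^{-1}=N(1+D/\varepsilon).
$$

This places all $u_h^n$ within $L^2$ distance $C\varepsilon/N$ of a space of dimension at most $C(s+1)\ell^3$.

Write $S$ for the common value of the $S_n$. By (5.4) and (5.9), there are $G^n$ with $\operatorname{Var}(G)\le C\varepsilon$ such that $\xi^n=\widehat e^n-G^n$ satisfies

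$$
\xi^n=S\big(\xi^{n-1}-(G^n-G^{n-1})\big),\qquad \|\xi^n\|\le C\varepsilon.
$$

Divide $\{0,\dots,N\}$ into blocks of consecutive indices. Starting from $n_0$, a block is extended as long as

$$
\sum_{n_0<i\le n}\|G^i-G^{i-1}\|_h\le\delta\varepsilon.
$$

The first index that violates this inequality starts the next block. Each block except the last, together with the jump into its successor, uses more than $\delta\varepsilon$ of the variation. There are therefore at most $C/\delta$ blocks.

Within a block, $\|G^n-G^{n_0}\|\le\delta\varepsilon$. Since $S$ is a contraction, also $\|\xi^n-S^{n-n_0}\xi^{n_0}\|\le\delta\varepsilon$. Thus

$$
\|\widehat e^n-G^{n_0}-S^{n-n_0}\xi^{n_0}\|\le2\delta\varepsilon.
$$

The sequence $S^j\xi^{n_0}$ solves (4.2) with $K=0$ and zero right-hand side. By Lemma 6 with $\nu=1/N$, it lies within $C\varepsilon/N$ of a space of dimension at most $C\ell^3$.

Let $V$ be the sum of these spaces over all blocks, the spans of the vectors $G^{n_0}$, and the space found for $u_h^n$. Then $V$ has the stated dimension, and $\operatorname{dist}_{L^2}(\widehat u_h^n,V)\le C(\delta+N^{-1})\varepsilon$. Now use (2.2). ∎

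**Lemma 8.** *Suppose that the columns given to the method of Section 3 satisfy $|\widehat u^n|\le\Lambda\,\mathtt{tol}$ and $\operatorname{dist}(\widehat u^n,V)\le\eta\,\mathtt{tol}$ for a subspace $V\subset\mathbb R^m$. Then*

$$
r+(1-\theta)T_{sv}\le(\dim V)\log\big(1+3(N+1)\Lambda^2\big)+3\eta^2(r+T_{sv}).
$$

*Proof.* Rescale so that $\mathtt{tol}=1$. Let $\Gamma_n=\sum\widehat u^j(\widehat u^j)^\top$, where the sum runs over the (E) and (S) steps $j\le n$. Write $\det_+$ for the product of the nonzero eigenvalues, with $\det_+0=1$.

We construct positive semidefinite matrices $H_n$, with the same range as $\widetilde U_n$, such that

$$
H_n\preceq\widetilde U_n\widetilde U_n^\top,\qquad H_n\preceq\Gamma_n,\qquad \log{\det}_+H_n\ge(1-\theta)\,\#\{\text{(S) steps }j\le n\}.\tag{6.4}
$$

Start with $H_{-1}=0$. In a (P) step take $H_n=H_{n-1}$. All the properties persist, since the range is unchanged and $\widetilde U_n\widetilde U_n^\top\succeq\widetilde U_{n-1}\widetilde U_{n-1}^\top$.

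In any other step put $H'=H_{n-1}+\widehat u^n(\widehat u^n)^\top$. This matrix has the same range as $Y_n$, and satisfies $H'\preceq Y_nY_n^\top$ and $H'\preceq\Gamma_n$. The Gram determinant formula gives

$$
{\det}_+H'=p_n^2\,{\det}_+H_{n-1}\ge{\det}_+H_{n-1}.
$$

In an (E) step take $H_n=H'$.

In an (S) step write $q=q_n$ and take

$$
H_n=H'-\frac{H'qq^\top H'}{q^\top H'q}.
$$

In an orthonormal basis of $\operatorname{range}(Y_n)$ containing $q$, this is the Schur complement of the entry $q^\top H'q>0$. Hence $0\preceq H_n\preceq H'$, the range of $H_n$ is $\operatorname{range}(Y_n)\cap q^\perp=\operatorname{range}(\widetilde U_n)$, and

$$
{\det}_+H_n=\frac{{\det}_+H'}{q^\top H'q}\ge\frac{{\det}_+H'}{\mu_n^2}\ge\theta^{-2}\,{\det}_+H_{n-1}.
$$

Here $\theta>\mu_n>0$, and $\log\theta^{-2}\ge1-\theta$.

For $x\perp q$ we have $x^\top H_nx\le|Y_n^\top x|^2=|\widetilde U_n^\top x|^2$. Both $H_n$ and $\widetilde U_n\widetilde U_n^\top$ annihilate $q$, so $H_n\preceq\widetilde U_n\widetilde U_n^\top$. This completes the induction.

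Since $H_N$ has rank $r$ and $\log3>1$, (6.4) implies

$$
r+(1-\theta)T_{sv}\le\log\det(I+3H_N)\le\log\det(I+3\Gamma_N).
$$

By Fischer's inequality, the last determinant is at most the product of the determinants of the diagonal blocks on $V$ and $V^\perp$. The first factor is at most $(1+3(N+1)\Lambda^2)^{\dim V}$. The block of $\Gamma_N$ on $V^\perp$ has trace at most $\eta^2(r+T_{sv})$, so the second factor is at most $\exp(3\eta^2(r+T_{sv}))$. ∎

We now combine Lemmas 7 and 8. Since $r+T_{sv}\le N+1$, the contribution of the term $N^{-1}$ in Lemma 7 is bounded by a constant. Thus there is $C_2\ge1$ such that, for every $0<\delta\le1$,

$$
r+(1-\theta)T_{sv}\le C\ell^4(s+\delta^{-1})+C_2\delta^2(r+T_{sv}).
$$

If $\theta<1$, choose $\delta^2=(1-\theta)/(2C_2)$. The last term is then at most half of the left-hand side, which gives (6.1) with $(1-\theta)^{-1/2}$.

For any $\theta$, the choice $\delta=N^{-1/3}$ makes the last term at most $2C_2N^{1/3}$, which gives (6.1) with $N^{1/3}$. This completes the proof of Theorem 2. ∎

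## 7 Conclusion

Under Assumption 1, incremental SVD compression perturbs the finite element solution by $O(h^{d/2}\mathtt{tol})$, however many truncations occur and without a smallness condition on the kernel. This order is sharp. Under Assumption 2 as well, the stored rank is bounded a priori, with the feedback of the compression error taken into account.

We have not proved a polylogarithmic rank bound for exactly equal tolerances, and we do not claim that the exponents in (6.1) are optimal. Weakly singular kernels and rounding errors are not covered. Direct evaluation of the compressed memory term still costs $O(rN^2)$ operations.
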